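# The Price of Fixed Convex Fusion for "No Negative Transfer" in Low-Tubal-Rank Regression

Claude

*Autonomous unpublished manuscript*

The note *A Preliminary Extension of LoRT for "No Negative Transfer"* (cited as LoRT-E) protects a fused tensor estimator by computing its weights from the source–target distances $h_k$, following He et al. (2024). Its guarantee needs these distances to be known. In low dimensions they are unnecessary: Duan & Wang (2023) give one convex program that pools identical tasks and keeps the single-task rate for arbitrary ones.

We ask whether better penalties can do the same for low-tubal-rank regression with standard Gaussian designs. For programs without the gradient constraint of LoRT-E, no convex penalties can, and for large enough samples we determine the order of the unavoidable loss. We also show that the constraint reduces this loss polynomially, so no convex penalty can replace it. ***The lower bounds concern programs whose weights and penalties are fixed before the data are seen. Those that allow the constraint need further restrictions, stated below.***

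## 1. Model and Results

We describe an estimator by two numbers. Its *gain* $G$ is the factor by which it beats the target-only rate at tubal rank $r$ when all sources equal the target. Its *harm* $H$ is the factor by which arbitrary sources can make it miss the target-only rate at the target's actual tubal rank. The pooled rate $rd_1d_3/N$ corresponds to $G\asymp N/N_T$, and no negative transfer corresponds to $H\asymp1$.

**Theorem 1 (Informal).** *Let $N_T\gtrsim r^2d_1d_3^2$ and $1\le G\lesssim N/N_T$. The least harm of a fixed fused program with gain $G$ is as follows.*

| Penalties | Gradient constraint | Restrictions | Least harm |
|---|---|---|---|
| All convex | No | None | $\asymp\min\{G,\,r^{1/2}\}$ |
| All convex | Yes | None | $\lesssim\min\{G^{1/2},\,r^{1/3}\}$ |
| Symmetric norms | Yes | $d_1=d_2=r$, source known exactly | $\asymp\min\{G^{1/2},\,r^{1/3}\}$ |
| Nuclear norms, as in LoRT-E | Yes or no | $d_1=d_2=r$, $N_S\ge N_T$, $G\ge C$ | $\gtrsim r$ |

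*In the last two rows the constraint level satisfies $\lambda_T\ge C\sqrt{d_1/N_T}$.*

The adaptation lower bounds of Hanneke & Kpotufe (2022) and Chakraborty & Maity (2026) apply to all estimators and concern several sources of unknown quality. Our obstruction comes from the form of the program and appears with a single source. Data-driven selection (Li et al., 2022), the plug-in weights in Eq. (13) of LoRT-E, and second-stage corrections lie outside our class.

The closest lower bounds for general convex penalties are for a single task. Celentano & Montanari (2022) prove a gap to the Bayes risk in proportional asymptotics. Bellec (2018) introduces the noise barrier and the large signal bias, and we use both ideas.

### 1.1. Fused Programs, Gain and Harm

For $k=0,\dots,K$ we observe $y^{(k)}=\mathfrak X^{(k)}(W_\star^{(k)})+\epsilon^{(k)}$. All design entries and noise variables are independent $N(0,1)$. The target $k=0$ has $N_T$ samples, each source has $N_S$, and $N=N_T+KN_S$. We assume $d_1\ge d_2\ge r\ge1$ and $\log d_3\le d_1$. The letters $c,C$ denote positive absolute constants.

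The t-product is defined by a real orthogonal transform. We identify a tensor with the block-diagonal matrix of its $d_3$ transformed slices. Then $\|\cdot\|_\star$ and $\|\cdot\|_{\rm tsp}$ are the nuclear and spectral norms, and the tubal rank is the largest rank of a slice.

A *fused program* is
$$\min_{W^{(0)},\dots,W^{(K)}}\ \frac12\sum_{k=0}^Kw_k\|y^{(k)}-\mathfrak X^{(k)}(W^{(k)})\|^2+f(W^{(0)})+g\big(W^{(1)}-W^{(0)},\dots,W^{(K)}-W^{(0)}\big),\tag{1a}$$
optionally subject to the gradient constraint
$$\frac1{N_T}\big\|\mathfrak X^{*(0)}\big(y^{(0)}-\mathfrak X^{(0)}(W^{(0)})\big)\big\|_{\rm tsp}\le\lambda_T.\tag{1b}$$
Here $w_0>0$ and $w_k\ge0$. The penalties are convex and nonnegative, $f$ is finite, and $g(0)<\infty$. All of these may depend on $r$, the dimensions and the sample sizes, but not on the data. The estimator $\hat W$ is the target component of any measurable choice of minimizer. Programs (3) and (4) of LoRT-E with fixed weights are special cases.

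We use the loss
$$\mathcal L=\|\hat W-W_\star^{(0)}\|_F^2+N_T^{-1}\|\mathfrak X^{(0)}(\hat W-W_\star^{(0)})\|^2.$$
Its two terms have the same order when $N_T\ge Cd_1d_2d_3$.

**Definition.** Let $G,H\ge1$.

- The estimator has *gain $G$* if $\mathbb P\big(\mathcal L\le\frac{rd_1d_3}{GN_T}\big)\ge0.9$ whenever the target has tubal rank at most $r$ and all sources equal it.
- It has *harm $H$* if $\mathbb P\big(\mathcal L\le H\frac{sd_1d_3}{N_T}\big)\ge0.9$ for all $1\le s\le r$, all targets of tubal rank at most $s$, and all sources.

The target-only nuclear norm estimator has constant harm without knowing $s$.

### 1.2. When the Gradient Constraint Is Absent

**Theorem 2.**

(I) *Let $N_T\ge Crd_1d_3$, with $K$ and $N_S$ arbitrary. Every program (1a) with gain $G$ and harm $H$ satisfies*
$$H\ge c\min\{G,\sqrt r\}.$$

(II) *Let $N_T\ge Cr^2d_1d_3^2$ and $1\le G\le cN/N_T$. An explicit program (1a) has gain $G$ and harm $C\min\{G,\sqrt r\}$.*

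Part (I) assumes no symmetry, homogeneity or separability of the penalties. It uses the harm guarantee only at $s=1$. Up to the ceiling $\sqrt r$, any factor gained from good sources is lost on some other instance.

### 1.3. When the Gradient Constraint Is Present

In the *exact-source model*, one source parameter $Z$ is known, and the objective is $\frac12\|y^{(0)}-\mathfrak X^{(0)}(W)\|^2+f(W)+g(Z-W)$. A norm is *symmetric* if it is unchanged by permuting slices and by multiplying any slice on either side by an orthogonal matrix. The absolute constant $C_0$ is fixed in §2.

**Theorem 3.** *Let $N_T\ge Cr^2d_1d_3^2$.*

(I) *For $1\le G\le cN/N_T$, an explicit program (1a)–(1b) with $\lambda_T=8C_0\sqrt{d_1/N_T}$ has gain $G$ and harm $C\min\{\sqrt G,r^{1/3}\}$. In the exact-source model this holds for every $G\ge1$, with $f,g$ symmetric norms.*

(II) *In the exact-source model, let $d_1=d_2=r$ and $\lambda_T\ge8C_0\sqrt{d_1/N_T}$, and let $f,g$ be any symmetric norms. Then gain $G$ and harm $H$ require $H\ge c\min\{\sqrt G,r^{1/3}\}$.*

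We do not know whether (I) is optimal for noisy sources or for $r\ll d_1$. For square slices, nuclear norms are far from attaining it.

**Proposition 1.** *Let $d_1=d_2=r$, $N_S\ge N_T\ge Cr^2d_1d_3^2$ and $8C_0\sqrt{d_1/N_T}\le\lambda_T\le\infty$. Let $f=a\|\cdot\|_\star$ and $g(\Theta_1,\dots,\Theta_K)=\sum_kb_k\|\Theta_k\|_\star$, with any weights and any $a,b_k\ge0$. Then $1/G+H/r\ge c$.*

In this setting, a fixed tuning of the LoRT-E estimator that gains more than a constant factor has the harm of unpenalized least squares.

## 2. Proofs of Theorems 2 and 3 and Proposition 1

We first rescale so that the noise has spectral norm at most one. Let $\Gamma$ be a standard Gaussian tensor. Since $\log d_3\le d_1$, we have $\mathbb E\|\Gamma\|_{\rm tsp}\le C\sqrt{d_1}$. Fix $C_0\ge1$ such that $\nu=1/(C_0\sqrt{d_1})$ satisfies $\nu\,\mathbb E\|\Gamma\|_{\rm tsp}\le10^{-4}$.

Multiply all parameters by $\nu\sqrt{N_T}$, and call the rescaled target $\theta$. With $A=\mathfrak X^{(0)}/\sqrt{N_T}$, the target data become $y=A\theta+\varepsilon$, where $\varepsilon$ has independent $N(0,\nu^2)$ entries. Normalize the target weight to $1$ and write
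$$\xi=A^*\varepsilon,\qquad\Delta=\hat\theta-\theta,\qquad\mathcal E=\|\Delta\|_F^2+\|A\Delta\|^2,\qquad R=rd_3.$$
The gain and harm guarantees become $C_0^2\mathcal E\le R/G$ and $C_0^2\mathcal E\le Hsd_3$. Constraint (1b) becomes $\|\xi-A^*A\Delta\|_{\rm tsp}\le L$, where $L=\nu\sqrt{N_T}\lambda_T$.

We write "w.h.p." for probability at least $0.999$. Note that $\xi=\chi\nu\Gamma$, where $N_T\chi^2$ is an independent chi-square variable with $N_T$ degrees of freedom. Hence, for a fixed tensor $x$ and a fixed subspace $U$, w.h.p.
$$\|\xi\|_{\rm tsp}\le1,\qquad|\langle\xi,x\rangle|\le\|x\|_F,\qquad\|P_U\xi\|_F^2\ge c_1\dim(U)/d_1.\tag2$$

In the lower bounds all sources share one parameter $Z$. Minimizing over the source variables shows that $\hat\theta$ minimizes
$$\tfrac12\|y-Ax\|^2+\phi(x),\qquad\phi(x)=f(x)+S(x-Z),$$
over the feasible set. With rescaled source designs $A_k$ and noises $\varepsilon_k$,
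$$S(x)=\inf_{\Theta_1,\dots,\Theta_K}\Big\{\frac12\sum_{k\ge1}w_k\|\varepsilon_k-A_k(x+\Theta_k)\|^2+g(\Theta_1,\dots,\Theta_K)\Big\}.$$
The random function $S$ is finite, convex and nonnegative. It is independent of $(A,\varepsilon)$ and does not involve $Z$. Finally, put
$$\rho^2=1/G+H/r,\qquad\text{so that }\rho\sqrt R\ge1.$$
If $\theta=0$, or if $\theta=Z$ has tubal rank at most $r$, then $\mathcal E\le\rho^2R$ with probability at least $0.9$.

### 2.1. Proof of Theorem 2(I)

We show that the two guarantees force $f$ to be curved at almost every point of a ball. A random walk then accumulates this curvature into a large slope, in the spirit of the martingale arguments of Pisier (1975).

For a finite convex function $h$, let $h^\infty(z)=\lim_{M\to\infty}h(Mz)/M$. This function is sublinear and possibly infinite. We use three elementary facts.

- (R1) Every subgradient $a$ of $h$ satisfies $\langle a,\cdot\rangle\le h^\infty$.
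- (R2) If $x_M$ is bounded, then $\liminf h(Mz+x_M)/M\ge h^\infty(z)$.
- (R3) If also $a_M\in\partial h(Mz+x_M)$ and $a_M\to a$, then $\langle a,z\rangle=h^\infty(z)$.

Fact (R2) follows from $h(Tz+Tx_M/M)\le\frac TMh(Mz+x_M)+(1-\frac TM)h(0)$ by letting $M$ and then $T$ tend to infinity. Fact (R3) follows from (R1), (R2) and the subgradient inequality evaluated at $0$.

Let $V$ be the space of tensors whose slices vanish outside the first $r$ columns. Put $F=f^\infty|_V$ and $\zeta=P_V\xi$. Since $N_T\ge C\dim V$, w.h.p.
$$\|A|_V\|\le2,\qquad c_1R\le\|\zeta\|_F^2\le R.\tag3$$
The optimality condition is
$$a+b=\xi-A^*A\Delta,\qquad a\in\partial f(\hat\theta),\quad b\in\partial S(\hat\theta-Z).\tag4$$

**Step 1: small harm bounds $F$.** Let $v\in V$ have tubal rank one, and take $\theta=Mv$, $Z=0$. With probability at least $0.9$, the bound $\mathcal E\le Hd_3$ holds for infinitely many integers $M$. Fix such an outcome on which (2) with $x=v$ and (3) also hold. By (4) and $S\ge0$,
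$$f(\hat\theta)-f(0)-S(0)\le\langle\xi-A^*A\Delta,\ Mv+\Delta\rangle.$$
Dividing by $M$ and using (R2) gives $F(v)\le3\sqrt{Hd_3}\,\|v\|_F$. Split $z\in V$ into its $r$ columns. Subadditivity and Cauchy–Schwarz give
$$0\le F(z)\le3\sqrt{HR}\,\|z\|_F.\tag5$$

**Step 2: the guarantees make $F$ curved.** A convex function has at most one subgradient at almost every point. By Fubini's theorem, for almost every $z\in V$, the function $S^\infty|_V$ almost surely has at most one subgradient at $-z$. Fix such a $z$ with $\|z\|_F\le2\sqrt R$.

Take $Z=Mz$ and run three experiments with the same $A$ and $S$:

- Experiment $0$ has $\theta=Mz$ and noise $\varepsilon$.
- Experiments $+$ and $-$ have $\theta=0$ and noises $\varepsilon$ and $-\varepsilon$.

With probability at least $0.6$, (2) with $x=z$ and (3) hold, and for infinitely many $M$ all three experiments have $\mathcal E\le\rho^2R$. Along these $M$, the subgradients $b_0\in\partial S(\Delta_0)$ and $a_\pm\in\partial f(\Delta_\pm)$ are bounded. By (4), so are $a_0$ and $b_\pm$. Pass to limits along a subsequence, keeping the same names.

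By (R1) and (R3), both $P_Vb_+$ and $P_Vb_-$ are subgradients of $S^\infty|_V$ at $-z$. They therefore have a common value $-\beta$. Since $\langle a_0,z\rangle=F(z)$, Experiment $0$ gives
$$\langle\beta,z\rangle=S^\infty(-z)\ge-\langle b_0,z\rangle\ge F(z)-3\rho\sqrt R\,\|z\|_F.$$
The other two experiments give $P_Va_\pm=\beta\pm\zeta+e_\pm$ with $\|e_\pm\|_F\le2\rho\sqrt R$. By (R1), $F(z\pm t\zeta)\ge\langle a_\pm,z\pm t\zeta\rangle$. When we add these two inequalities the cross terms cancel, and for $0<t\le1$,
$$F(z+t\zeta)+F(z-t\zeta)-2F(z)\ge2c_1tR-24\rho R.$$
Set $t=24\rho/c_1$. If $t>1$, then $H\rho^2\ge c$ already, so assume $t\le1$. The left side above is always nonnegative and $\zeta$ is symmetric. Hence
$$\mathbb EF(z+t\zeta)-F(z)\ge0.3\,c_1tR\qquad\text{for almost every }z\in V\text{ with }\|z\|_F\le2\sqrt R.\tag6$$
For all other $z$, this difference is nonnegative by Jensen's inequality.

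**Step 3: accumulation.** Let $z_j=t(\zeta_1+\dots+\zeta_j)$ for independent copies of $\zeta$, and let $n=\lceil t^{-2}\rceil$. For $1\le j\le n$, the variable $z_j$ has a density and $\mathbb E\|z_j\|_F^2\le2R$. Thus (6) applies at $z_j$ with probability at least $1/2$. Summing over $j$ and using (5),
$$0.15\,c_1R/t\le\mathbb EF(z_{n+1})\le3\sqrt{HR}\cdot\sqrt{3R}.$$
So in all cases $H\rho^2=H/G+H^2/r\ge c$. ∎

### 2.2. Proof of Theorems 2(II) and 3(I)

We use sorted penalties (Bogdan et al., 2015) on singular values. For a nonincreasing $v\in\mathbb R^r$ and $0<\gamma\le v_r$, define
$$\|x\|_{v,\gamma}=\sum_{\text{slices }x_\ell}\Big(\sum_{i\le r}v_i\sigma_i(x_\ell)+\gamma\sum_{i>r}\sigma_i(x_\ell)\Big).$$
Its dual ball $B_{v,\gamma}$ consists of the tensors in which, for every slice and every $k$, the top $k$ singular values sum to at most the sum of the first $k$ weights.

Let $\|x\|_{(k)}$ be the sum of the top $k$ singular values of each slice, added over slices. Let $B_F$ be the Frobenius unit ball, and put
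$$\operatorname{tail}(x)=\|x\|_\star-\|x\|_{(r)},\qquad[x]=\|x\|_F+\|x\|_\star/\sqrt R.$$
For a parameter $1\le\mu\le r^{1/3}$ and $i\le r$, define
$$q_i=\mu(i/r)^{1/3},\qquad\lambda_i=8\mu-q_i,\qquad\eta_i=\frac{C_1}{q_i\vee1},\qquad\omega=\frac{C_1\sqrt{3R}}\mu.$$
Since $\sum_{i\le r}(r/i)^{2/3}\le3r$, we have $\|x\|_{\lambda+\eta,\gamma}\le\|x\|_{\lambda,\gamma}+\omega\|x\|_F$. By duality,
$$B_{\lambda+\eta,\gamma}\subset B_{\lambda,\gamma}+\omega B_F.\tag7$$

The proof needs three lemmas, proved in §3. The first is the central one. It says that spreading the weights over a range $\mu$ reduces the effect of the noise on the top $r$ singular values from $\sqrt R$ to $\omega\asymp\sqrt R/\mu$.

**Lemma 1 (Noise absorption).** *There is an absolute constant $C_1$ such that, for every fixed $b\in B_{\lambda,\gamma}$ with $\gamma\le5\mu$, w.h.p. $b+\xi\in B_{\lambda+\eta,\gamma+1}$.*

**Lemma 2.** *If $\theta$ has tubal rank at most $s\le r$, then for all $x$,*
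$$\|\theta+x\|_{v,\gamma}-\|\theta\|_{v,\gamma}\ge\|x\|_{v,\gamma}-3v_1\|x\|_{(s)}.$$

**Lemma 3.** *Let $0<\delta\le1$, and let $A$ have $n\ge C\delta^{-2}Rd_1$ rows with independent $N(0,1/n)$ entries. Then w.h.p., for all $x,x'$,*
$$|\langle x,(A^*A-\mathrm{Id})x'\rangle|\le\delta[x][x'],\qquad\|(A^*A-\mathrm{Id})x\|_{\rm tsp}\le2\delta[x],\qquad\|Ax\|\le2[x].$$
*On this event, if $\|x\|_\star\le C'\sqrt R\|x\|_F+T$ and $\sqrt\delta(1+C')\le1/2$, then $\|x\|_F\le2\|Ax\|+2\sqrt{\delta/R}\,T$.*

Since $N_T\ge CR^2d_1$, Lemma 3 applies to the target design with $\delta=c_0/\sqrt R$, where the constant $c_0$ is as small as we need.

**The program.** Stack the sources and let $\tau^2=N_T/(KN_S)$. Let $A_1$ be the stacked design divided by $\sqrt{KN_S}$, and let $y_1$ be the stacked response multiplied by $\nu\tau$. Assume for now that $\tau\le1/\mu$ and that $\tau$ is below a small absolute constant. With $w=\mu/\tau\ge1$ and $\kappa\in\{0,3\omega\}$, solve
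$$\min_{\theta_0,\theta_1}\ \tfrac12\|y-A\theta_0\|^2+\tfrac w2\|y_1-A_1\theta_1\|^2+f(\theta_0)+g(\theta_1-\theta_0),\tag8$$
$$f=\|\cdot\|_{\lambda+\eta,\,7\mu},\qquad g=\|\cdot\|_{\lambda,\,5\mu}+\kappa\|\cdot\|_F.$$
This has the form (1a), with a fusion penalty that is infinite unless all source parameters agree. The Frobenius term is the penalty of Duan & Wang (2023). For Theorem 3(I), add the constraint with $L=8$.

**Harm.** Let $\theta$ have tubal rank at most $s$, and let the sources be arbitrary. Minimizing the two terms that contain $\theta_1$ leaves a convex function of $\theta_0$ that is $1$-Lipschitz with respect to $g$. Choose a subgradient $-b$ of this function at $\theta$. It depends only on the source data, and $b\in B_{\lambda,5\mu}+\kappa B_F$. By Lemma 1, w.h.p.
$$\langle\xi+b,\Delta\rangle\le f(\Delta)-\mu\operatorname{tail}(\Delta)+\kappa\|\Delta\|_F.$$
The point $\theta$ is feasible by (2), so
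$$\tfrac12\|A\Delta\|^2\le\langle\xi+b,\Delta\rangle-f(\theta+\Delta)+f(\theta).$$
Lemma 2 now gives
$$\tfrac12\|A\Delta\|^2+\mu\operatorname{tail}(\Delta)\le\kappa\|\Delta\|_F+C\mu\|\Delta\|_{(s)}.\tag9$$
Because $\|\Delta\|_{(s)}\le\sqrt{sd_3}\|\Delta\|_F$ and $\kappa\lesssim\sqrt R$, this implies $[\Delta]\lesssim\|\Delta\|_F$. Lemma 3 then gives $\|\Delta\|_F\le2\|A\Delta\|$, and
$$\mathcal E\lesssim\kappa^2+\mu^2sd_3.\tag{10}$$

Under the constraint we also have $\|A^*A\Delta\|_{\rm tsp}\le9$. Write $\|\Delta\|_{(s)}=\langle Q,\Delta\rangle$, where $Q$ is a partial isometry of rank $sd_3$. By Lemma 3,
$$\|\Delta\|_{(s)}\le9sd_3+C\delta\sqrt{sd_3}\,\|\Delta\|_F.$$
Since $\mu\delta\le1$, inequality (9) now yields
$$\mathcal E\lesssim\kappa^2+\mu sd_3.\tag{11}$$

**Gain.** Let all sources equal $\theta$, of tubal rank at most $r$. Then $A_1^*(y_1-A_1\theta)=\tau\xi_1$ with $\|\xi_1\|_{\rm tsp}\le1$ w.h.p. Lemma 3 applies to $A_1$ with $\tau\delta$ in place of $\delta$.

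*Step 1: a source-only comparison point.* Let $\tilde\theta=\theta+D$ minimize $\frac w2\|y_1-A_1x\|^2+f(x)$. By Lemma 2 and $f\ge7\mu\|\cdot\|_\star$,
$$\tfrac w2\|A_1D\|^2+6\mu\|D\|_\star\le C\mu\sqrt R\,\|D\|_F.$$
Lemma 3 gives $[D]\lesssim\tau\sqrt R$. Let $\tilde a=wA_1^*(y_1-A_1\tilde\theta)$, which lies in $\partial f(\tilde\theta)$. Then
$$w\tilde\theta+\tilde a=w\theta+\mu\xi_1+e,\qquad e=w(\mathrm{Id}-A_1^*A_1)D,\qquad\|e\|_{\rm tsp}\le Cc_0\mu\tau\le1.\tag{12}$$
It follows that $\|D\|_{\rm tsp}\le C\mu/w=C\tau\le1$. Also $\|(A^*A-\mathrm{Id})D\|_{\rm tsp}\le1$ by Lemma 3. So $\tilde\theta$ satisfies the constraint.

*Step 2: two inequalities for $\tilde a$.* By the equality case of von Neumann's trace inequality, corresponding slices of $\tilde a$ and $\tilde\theta$ have a common ordered singular value decomposition. Thus (12) gives, in every slice,
$$\sigma_{r+1}(\tilde a)\le\sigma_{r+1}(w\tilde\theta+\tilde a)\le2\mu.$$
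Hence $\tilde a\in B_{\lambda+\eta,2\mu}$. The tensor $\tilde a$ is independent of $\xi$. Applying (7), Lemma 1 with $-\xi$, and (7) again, we get $\tilde a-\xi\in B_{\lambda,3\mu}+2\omega B_F$ w.h.p. Therefore, for all $\Theta$,
$$\langle\tilde a-\xi,\Theta\rangle-g(\Theta)\le(2\omega-\kappa)\|\Theta\|_F-2\mu\operatorname{tail}(\Theta).\tag{13}$$

Let $x_\perp$ be the compression of $x$, in each slice, to the complements of the top $r$ left and right singular vectors of $\tilde a$. If $Y=Y_\perp$ and $\|Y\|_{\rm tsp}\le2\mu$, then both $\tilde a\pm Y$ lie in the dual ball of $f$, because all weights of $f$ are at least $7\mu$. Since $\langle\tilde a,\tilde\theta\rangle=f(\tilde\theta)$, both are subgradients at $\tilde\theta$. Optimizing over $Y$ gives
$$f(\tilde\theta+x)-f(\tilde\theta)\ge\langle\tilde a,x\rangle+2\mu\|x_\perp\|_\star.\tag{14}$$

*Step 3: comparison.* Write the solution of (8) as $(\tilde\theta+x,\tilde\theta+x')$. Put $\Theta=x'-x$ and $T=\|x_\perp\|_\star+\operatorname{tail}(\Theta)$. Comparing with $(\tilde\theta,\tilde\theta)$ and using (13) and (14),
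$$\tfrac12\|Ax\|^2+\tfrac w2\|A_1x'\|^2+2\mu T+(\kappa-2\omega)\|\Theta\|_F\le\langle\xi,x'\rangle-\langle AD,Ax\rangle.$$
Each of $x,x'$ is within nuclear distance $T$ of a matrix of rank at most $3R$. Its nuclear norm is therefore at most $\sqrt{3R}$ times its Frobenius norm, plus $T$. By Lemma 3,
$$\|x\|_F\le2\|Ax\|+2\sqrt{\delta/R}\,T,\qquad\|x'\|_F\le2\|A_1x'\|+2\sqrt{\delta/R}\,T.\tag{15}$$
In particular, $\langle\xi,x'\rangle\le\|x'\|_\star\le4\sqrt R\|A_1x'\|+\frac54T$. Also $\|AD\|^2\lesssim\tau^2R\le R\tau/\mu$. Young's inequality gives
$$\tfrac14\|Ax\|^2+\tfrac w4\|A_1x'\|^2+\tfrac34\mu T+(\kappa-2\omega)\|\Theta\|_F\le CR\tau/\mu.\tag{16}$$
Recall that $\Delta=D+x$ and $\mathcal E\le5[\Delta]^2$.

- **Case 1: $\kappa=0$.** By (15), $2\omega\|\Theta\|_F\le4\omega(\|Ax\|+\|A_1x'\|)+T/4$. Then (16) gives $\|Ax\|^2+T\lesssim R/\mu^2$. Hence $[x]\lesssim\sqrt R/\mu$ and $\mathcal E\lesssim R/\mu^2$.
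- **Case 2: $\kappa=3\omega$.** All terms on the left of (16) are nonnegative. So $\|\Theta\|_F$, $\|A_1x'\|$ and $T/\sqrt R$ are each $O(\tau\sqrt R)$. By (15) and $x=x'-\Theta$, we get $[x]\lesssim\tau\sqrt R$ and $\mathcal E\lesssim\tau^2R$.

**Choice of parameters.** Let $\mu_*=r^{1/4}$ without the constraint and $\mu_*=r^{1/3}$ with it. Let $C_2$ be a large constant. If $C_2\sqrt G\le\mu_*$, take $\mu=C_2\sqrt G$ and $\kappa=0$. Otherwise take $\mu=\mu_*$ and $\kappa=3\omega$.

The hypothesis $G\le cN/N_T$ gives $\tau^2\le2c/G$. For small $c$, our assumptions on $\tau$ hold, and both cases deliver gain $G$. Since $\omega^2\asymp rd_3/\mu^2$, bounds (10) and (11) give the stated harms.

In the exact-source model the harm argument is unchanged. The gain argument applies with $D=x'=0$, the source loss omitted, and zero on the right of (16). In each slice, take $\tilde a=U\operatorname{diag}(\lambda+\eta)V^\top$, where $U,V$ hold the top $r$ singular vectors of $\theta$. ∎

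**Remark.** With $\mu=1$ and $\kappa=3\omega$, program (8) has loss $O(rd_1d_3/N)$ for identical sources and $O(rd_1d_3/N_T)$ for arbitrary ones. So under our sample-size conditions, bound (1) of LoRT-E is attainable without knowing the $h_k$. The price in Theorem 2 arises from competing at the target's actual rank, as the target-only estimator does.

### 2.3. Proof of Theorem 3(II)

Write $d=r$. We must show $H\rho\ge c$. We may assume that $\rho$ is below a small constant, so $d\ge\rho^{-2}$ is large.

**Preliminaries.** Here $[x]\le2\|x\|_F$ for all $x$. By Lemma 3, w.h.p. $\|A^*A\|\le2$ and $\|(A^*A-\mathrm{Id})x\|_{\rm tsp}\le\|x\|_F/(10\sqrt R)$. Together with (2), this has two consequences:

- The point $\theta+u$ is feasible if $\|u\|_{\rm tsp}\le L-2$ and $\|u\|_F\le10\sqrt R$.
- If $\|\Delta\|_F\le\sqrt R$, then $\|\Delta\|_{\rm tsp}\le L+2$.

For feasible $\theta+u$, optimality gives
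$$\phi(\theta+u)-\phi(\theta+\Delta)\ge\langle\xi-A^*A\Delta,\,u-\Delta\rangle.\tag{17}$$
Suppose that $\|\Delta\|_F,\|\Delta'\|_F\le\rho\sqrt R$, that $\|\Delta'\|_{\rm tsp}\le1$, and that $\|v\|_{\rm tsp}\le5$. Since $L\ge8$, (17) implies
$$\phi(\theta+\Delta'+v)-\phi(\theta+\Delta)\ge\langle\xi,v\rangle-16\rho R.\tag{18}$$

For a norm $h$, the function $h(Mz+x)-Mh(z)$ decreases to the directional derivative $h'(z;x)$, uniformly on bounded sets. This derivative is sublinear in $x$ and satisfies
$$h'(z;x+az)=h'(z;x)+ah(z),\qquad h'(z;x)\le h(z+x)-h(z).$$
In each experiment below, we take $M$ so large that using these limits costs at most $\rho R$. We then fix an outcome on which the error guarantee and the required w.h.p. events all hold.

Given a partition of $\{1,\dots,d\}$, let $\Pi$ average over slice permutations and over conjugations by orthogonal matrices that preserve the blocks. It is the orthogonal projection onto the tensors that have equal slices, are block diagonal, and are scalar on each block. If $h$ is symmetric and $\Pi z=z$, Jensen's inequality gives $h(\Pi x)\le h(x)$ and $h'(z;\Pi x)\le h'(z;x)$.

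Let $J$ have identity slices. Put $k=\lfloor d/3\rfloor$, let $e$ have slices $\operatorname{diag}(I_k,-I_k,0)$, and let $z=2J+e$. In Steps 1 and 2 we use these three blocks, so $\|\Pi\Delta\|_{\rm tsp}\le2\rho\le1$.

**Step 1: the penalties nearly agree.** Let $x\in\{J,z,z+e\}$. Take $\theta=Z=Mx$ and apply (18) with $\Delta'=\Pi\Delta$ and $v=-x$. The limit of the left side is at most $g(x)-f(x)$. By (2), $|\langle\xi,x\rangle|\le4\rho R$. Hence $f(x)\le g(x)+C\rho R$.

Next take $\theta=0$ and $Z=Mx$. Use $\Delta'=\Pi\Delta$ and $v=x+Y$, where $\|Y\|_{\rm tsp}\le1$ and $Y$ may depend on $\xi$. The limit of the left side of (18) is at most $f(x+Y)+g'(x;-x-Y)$. Therefore
$$f(x+Y)+g(x-Y)-2g(x)\ge\langle\xi,Y\rangle-C\rho R.\tag{19}$$
Taking $Y=0$, we conclude that
$$|f(x)-g(x)|\le C\rho R\qquad\text{for }x\in\{J,z,z+e\}.\tag{20}$$

**Step 2: curvature.** In each slice, let $O$ be the orthogonal polar factor of the $k\times k$ matrix $\xi_{12}+\xi_{21}^\top$. For $0<t\le1$, let $Y$ have blocks $Y_{12}=tO$ and $Y_{21}=tO^\top$, and be zero elsewhere. By (2),
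$$\langle\xi,Y\rangle=t\|\xi_{12}+\xi_{21}^\top\|_\star\ge\tfrac t2\|\xi_{12}+\xi_{21}^\top\|_F^2\ge ctR.$$
Both $z\pm Y$ are orthogonally conjugate to $z+\alpha e$, where $\alpha=\sqrt{1+t^2}-1\le t^2/2$. By (19), convexity and (20),
$$2\alpha\,[f(z+e)-f(z)]\ge ctR-C\rho R.$$
Taking $t$ to be a large constant multiple of $\rho$ gives
$$f(z+e)-f(z)\ge cR/\rho.\tag{21}$$

**Step 3: an intermediate rank limits the curvature.** Let $s=\lfloor d/(4H)\rfloor$. Since $H/d\le\rho^2$, we have $s\ge1$ and $s\ge d/(8H)$. Let $P$ project onto the first $s$ coordinates in each slice, let $Q=J-P$, and put
$$\gamma=f(P)-\tfrac sdf(J).$$
The diagonal of each slice of $\frac s{2d}(z+e)$ has entries in $[0,1]$ that sum to $s$. This tensor is thus an average of permuted copies of $P$. Also $f(z)\ge2f(J)$ by averaging. Hence
$$f(z+e)-f(z)\le\tfrac{2d}s\gamma\le16H\gamma.\tag{22}$$
It remains to show that $\gamma\le CR$.

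Choose $\beta>0$ with $\beta g(Q)\le\rho R$ such that $g$, restricted to $\operatorname{span}(P,Q)$, is differentiable at $z'=J+\beta Q$. Let $\ell$ be its derivative there. Then $\ell\le g$ on this plane, and averaging gives
$$\ell(z')=g(z')\ge\big(1+\beta(1-s/d)\big)g(J).$$
Since $\ell(J)\le g(J)$, we get $\ell(Q)\ge(1-\frac sd)g(J)$ and $\ell(P)\le\frac sdg(J)$. Moreover $\ell(J)\ge g(J)-\rho R$.

Take $\theta=MP$ and $Z=MP+Mz'$. Up to a constant, $\phi(\theta+x)$ tends to the sublinear function $\psi(x)=f'(P;x)+g'(z';-x)$. Put $p=f(P)-\ell(P)$. On the plane, $\psi(x+aP)=\psi(x)+ap$. By (20),
$$p\ge\gamma-C\rho R,\qquad\psi(Q)=\psi(J)-p\le C\rho R-p.$$
We may assume $p\ge0$.

The harm guarantee gives $\|\Delta\|_F^2\le Hsd_3\le R/4$. Using the partition defined by $P$ and $Q$, write $\Pi\Delta=aP+bQ$. Then $|a|\le L+2$ and $|b|\le1$. Let $a'$ be $a$ clipped to $[-(L-2),L-2]$, and let $u=a'P+(b+5)Q$. The point $\theta+u$ is feasible, and
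$$\psi(u)\le\psi(\Pi\Delta)+4p+5\psi(Q)\le\psi(\Delta)-p+C\rho R.$$
On the other hand, (17) gives $\psi(u)-\psi(\Delta)\ge-CR$. So $p\le CR$, and hence $\gamma\le CR$.

By (21) and (22), $H\rho\ge c$. Equivalently, $H^2/G+H^3/r\ge c^2$. ∎

### 2.4. Proof of Proposition 1

Assume $\rho\le1/2$. Inequality (18) used neither symmetry nor an exact source, and we apply it with $\Delta'=0$. Let $b$ be the sum of the $b_k$ over sources with $w_k>0$. Let $\xi_{\rm s}=(\xi+\xi^\top)/2$. By (2), w.h.p. $\|\xi_{\rm s}\|_F^2\ge3c_2R$ for an absolute $c_2>0$, and $|\langle\xi,J\rangle|\le\rho R$.

**Case 1: $a-b>c_2$.** Take $\theta=Z=J$ and $v=-J$. The function $S$ is $b$-Lipschitz in nuclear norm, so
$$\phi(0)-\phi(J+\Delta)\le-(a-b)\|J+\Delta\|_\star\le-c_2R/2.$$
By (18), the left side is at least $-17\rho R$. Thus $\rho\ge c$.

**Case 2: $a-b\le c_2$.** Take $\theta=0$ and $Z=MJ$. A source with $w_k>0$ contributes to $S(x-MJ)$ the term
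$$\min_{x'}\ \tfrac{w_k}2\|\varepsilon_k-A_kx'\|^2+b_k\|MJ+x'-x\|_\star.$$
Its minimizer satisfies $w_k\|A_k^*(\varepsilon_k-A_kx')\|_{\rm tsp}\le b_k$. Since $A_k$ is almost surely injective, $x'$ lies in a bounded set that does not depend on $M$ or $x$. The nuclear norm is differentiable at $J$, with gradient $J$. So, up to additive constants, $\phi(x)$ tends to $a\|x\|_\star-b\langle J,x\rangle$, uniformly on bounded sets.

Fix an outcome on which the w.h.p. events hold and the error guarantee holds for infinitely many $M$. Take $v=J+\xi_{\rm s}$, which is positive semidefinite. Up to $o(1)$, the left side of (18) is at most
$$(a-b)\big(\langle J,v\rangle-\|\Delta\|_\star\big)\le2c_2R,$$
because the bracket lies in $[0,2R]$. The right side is at least $3c_2R-17\rho R$. Again $\rho\ge c$. ∎

## 3. Proof of Lemmas

### 3.1. Proof of Lemma 1

Condition on a value $\chi\le2$. The entries of $\xi$ are then independent Gaussians of variance at most $1/d_1$, and $\mathbb E\|\xi\|_{\rm tsp}\le2\cdot10^{-4}$.

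We work in one slice. First suppose that $b$ has singular values exactly $(\lambda_1,\dots,\lambda_r,\gamma,\dots,\gamma)$. We claim that for $k\le r$,
$$\mathbb E\|b+\xi\|_{(k)}\le\sum_{i\le k}\lambda_i+\frac{Ck}{q_k\vee1}.\tag{23}$$
For $q_k<12$ this follows from the triangle inequality, so assume $q_k\ge12$. Note that $\mu\le r^{1/3}$ gives $q_k\le k^{1/3}$, and hence $\sqrt k\le k/(q_k\vee1)$ for every $k\le r$.

Let $B=\begin{pmatrix}0&b\\b^\top&0\end{pmatrix}$, and define $\Xi$ from $\xi$ in the same way. Work in an eigenbasis of $B$, with eigenvalues $\beta_1\ge\beta_2\ge\cdots$. Then $\beta_i=\lambda_i$ for $i\le r$ and $\beta_i\le5\mu$ for $i>r$. The function $x\mapsto\mu(x/r)^{1/3}$ has derivative at least $q_k/(6k)$ on $(0,2k]$. Consequently,
$$\beta_i-\beta_j\ge\frac{q_k}{6k}\min\{j-i,\,k\}\qquad\text{for }i\le k\le j.\tag{24}$$

We have $\|b+\xi\|_{(k)}=\langle B+\Xi,P\rangle$ for some orthogonal projection $P$ of rank $k$. Let $P_0$ project onto the first $k$ coordinates, and put $E=P-P_0$. Then $\operatorname{tr}E=0$ and
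$$m_i:=\sum_jE_{ij}^2=|E_{ii}|\le1.$$
As in the curvature lemma of Vu & Lei (2013), but keeping every eigenvalue gap,
$$-\langle B,E\rangle=\sum_i|\beta_i-\beta_k|\,m_i\ge\sum_{i\le k<j}(\beta_i-\beta_j)E_{ij}^2.$$
The two diagonal blocks of $E$ are semidefinite. So when $\|\xi\|_{\rm tsp}\le1$,
$$\langle\Xi,E\rangle\le\sum_im_i+2\sum_{i\le k<j}\Xi_{ij}E_{ij}.$$
Use half of $-\langle B,E\rangle$ against each of these two sums. This gives
$$\|b+\xi\|_{(k)}\le\sum_{i\le k}\lambda_i+\langle\Xi,P_0\rangle+\#\{i:|\beta_i-\beta_k|<2\}+\sum_{i\le k<j}\frac{2\,\Xi_{ij}^2}{\beta_i-\beta_j}.$$

The term $\langle\Xi,P_0\rangle$ is centered, with variance at most $k/d_1\le1$. By (24), the count is at most $1+24k/q_k$. For the last sum, $\mathbb E\,\Xi_{ij}^2\le1/d_1$ and
$$\sum_{i\le k<j}\frac1{\min\{j-i,k\}}\le k+2d_1\le3d_1,$$
so its expectation is at most $36k/q_k$. By Markov's inequality, the median of $\|b+\xi\|_{(k)}$ satisfies the bound in (23). This function of $\xi$ is $\sqrt k$-Lipschitz, so Gaussian concentration transfers the bound to the mean. This proves (23).

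By von Neumann's trace inequality, a general slice of $b\in B_{\lambda,\gamma}$ is a convex combination $\sum_\ell\pi_\ell b_\ell$ of matrices of the form just treated. The function
$$\Phi_k=\sum_\ell\pi_\ell\|b_\ell+\xi\|_{(k)}$$
dominates $\|b+\xi\|_{(k)}$, is $\sqrt k$-Lipschitz, and has mean bounded as in (23). It exceeds its mean by $C\sqrt k$ with probability at most $e^{-C^2d_1/2}$.

There are $rd_3\le e^{2d_1}$ choices of $k\le r$ and a slice. Also $\sum_{i\le k}\eta_i\ge C_1k/(q_k\vee1)$. For large $C_1$, w.h.p. we therefore have $\|\xi\|_{\rm tsp}\le1$ and $\Phi_k\le\sum_{i\le k}(\lambda_i+\eta_i)$ for all these choices. For $k>r$, Weyl's inequality gives $\Phi_k\le\Phi_r+(k-r)(\gamma+1)$. These inequalities show that $b+\xi\in B_{\lambda+\eta,\gamma+1}$. ∎

### 3.2. Proof of Lemma 2

Work in one slice and set $v_i=\gamma$ for $i>r$. Let $U,V$ hold the top $s$ singular vectors of $\theta$, and let $x_\perp=(I-UU^\top)x(I-VV^\top)$.

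Form a dual certificate by placing the weights $v_1,\dots,v_s$ on the singular vectors of $\theta$ and the weights $v_{s+1},v_{s+2},\dots$ on those of $x_\perp$. Pairing it with $\theta+x$ gives
$$\|\theta+x\|_{v,\gamma}\ge\|\theta\|_{v,\gamma}-v_1\|x\|_{(s)}+\sum_iv_{s+i}\,\sigma_i(x_\perp).$$
Since $x-x_\perp$ has rank at most $2s$, we have $\sigma_i(x_\perp)\ge\sigma_{i+2s}(x)$. The last sum is thus at least $\|x\|_{v,\gamma}-2v_1\|x\|_{(s)}$. ∎

### 3.3. Proof of Lemma 3

The matrix deviation inequality (Liaw et al., 2017) states that for every bounded set $\mathcal T$,
$$\mathbb E\sup_{x\in\mathcal T}\big|\|Ax\|-\|x\|_F\big|\le\frac C{\sqrt n}\,\mathbb E\sup_{x\in\mathcal T}|\langle\Gamma,x\rangle|.$$
For $\mathcal T=\{x:[x]\le1\}$, the right side is at most $C\sqrt{Rd_1/n}$. Markov's inequality and polarization give the first claim. Testing against rank-one tensors of unit Frobenius norm gives the second.

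Taking $x'=x$ gives $\|Ax\|\le2[x]$ and $\|x\|_F\le\|Ax\|+\sqrt\delta\,[x]$. Substituting $[x]\le(1+C')\|x\|_F+T/\sqrt R$ into the latter proves the final claim. ∎

## References

*A Preliminary Extension of LoRT for "No Negative Transfer".* Supplementary note to the LoRT framework (LoRT-E).

Bellec, P. C. The noise barrier and the large signal bias of the Lasso and other convex estimators. *arXiv:1804.01230*, 2018.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. J. SLOPE: Adaptive variable selection via convex optimization. *The Annals of Applied Statistics*, 9(3), 2015.

Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics*, 50(1), 2022.

Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. *arXiv:2605.09471*, 2026.

Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *The Annals of Statistics*, 51(5), 2023.

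Hanneke, S. and Kpotufe, S. A no-free-lunch theorem for multitask learning. *The Annals of Statistics*, 50(6), 2022.

He, Z., Sun, Y., Liu, J., and Li, R. AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. *arXiv:2403.13565*, 2024.

Li, S., Cai, T. T., and Li, H. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84(1), 2022.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

Pisier, G. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

Vu, V. Q. and Lei, J. Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics*, 41(6), 2013.
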